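\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dr}{D_{\mathrm{row}}}
\newcommand{\Dc}{D_{\mathrm{col}}}
\begin{document}

\title{The critical exponent of the entropic penalty\\ for random $0/1$ assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weed showed that solving an $n\times n$ assignment problem by entropic penalization can require a penalization parameter of order $n$, even for $0/1$ costs, and raised the question of how much better typical instances behave.
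We answer this question for independent $0/1$ costs that vanish with probability $c/n$, where $1\le c\le e$.
With high probability, the parameter needed for additive accuracy $\ep\le 1/4$ is
$\min\{(e-c)^{-1},n^{1/3}\}\log(1/\ep)$, up to factors polylogarithmic in $n$.
At the Karp--Sipser density $c=e$, the worst-case order $n$ can therefore be improved to $n^{1/3}$ and no further.
Below this threshold the error exceeds $1$ and is bounded below by a power law in the parameter.
The lower bound comes from many copies of Weed's example that arise inside the random instance, and the upper bound from an analysis of leaf removal.
\end{abstract}

\section{Introduction}
In 2018, \citeauthor{Weed} gave explicit bounds on the bias of the \emph{entropic penalty} in linear programming.
His principal application was the assignment problem
\begin{equation}\tag{LP}\label{eq:lp}
\min\{\langle C,X\rangle : X\bone=\bone,\ X^\top\bone=\bone,\ X\ge0\}\,,
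\end{equation}
where $C$ is an $n\times n$ matrix. Its penalized version is
\begin{equation}\tag{Pen}\label{eq:pen}
\min\{\langle C,X\rangle-\eta^{-1}H(X) : X\bone=\bone,\ X^\top\bone=\bone,\ X\ge0\}\,,
\end{equation}
with $H(X):=\sum_{ij}X_{ij}\log(1/X_{ij})$.
Matrix scaling solves~\eqref{eq:pen} quickly when $\eta$ is small \citep{Cut}, so one would like to know the least $\eta$ for which the solution $X^\eta$ is accurate.

For integer costs, \citet{Weed} proved that $\eta=O(n\log(n/\ep))$ gives additive error $\ep$.
He also found a $0/1$ matrix that requires $\eta\ge n\log\frac{1-\ep}{\ep}$.
That matrix is very special: its zeros form a single path through all the rows and columns.
Much smaller values of $\eta$ work in practice, and Weed closed by asking for an explanation.
He suggested studying the nearly optimal solutions, and noted that this is difficult even for independent costs.

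We take up this question for $0/1$ costs, the class that contains his example.
Independence does improve the bound, but at one density of zeros the improvement stops at a power of $n$, which we identify.

\subsection{Prior work}
Exponential convergence as $\eta\to\infty$ goes back to \citet{CSM}; see \citet{SGG} for the assignment problem.
\citet{MCM} sharpened Weed's exponent to the least increase in cost per unit length along an edge leaving the optimal face.
Our Proposition~\ref{prop:det} is an elementary bound in that spirit.
Such bounds leave open the size of the exponent for a random instance.
Work on random assignment has concentrated on the optimum \citep{Ald,Mor} and on Gibbs measures over permutations \citep{Shk}, which are different objects from $X^\eta$.

With $0/1$ costs, \eqref{eq:lp} is the maximum matching problem in the graph of zeros.
\citet{KS} discovered that leaf removal in a sparse random graph changes behavior at mean degree $e$; see also \citet{AFP} and \citet{BLS}.
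\citet{BC} showed that at this density leaf removal leaves a core of order $n^{3/5}$ in the non-bipartite model.
The scales in the bipartite model turn out to be different.
\citet{BMST} proved that every non-maximum matching has an augmenting path of length $O(\log n)$ when the mean degree is a large enough constant.
They conjectured that this restriction is unnecessary, which recent experiments have called into question \citep{Ban}.

\subsection{Our contribution}
Let the entries of $C\in\{0,1\}^{n\times n}$ be independent, with $\PP(C_{ij}=0)=c/n$ and $1\le c\le e$. Put
\[
\sigma:=e-c+n^{-1/3}\,,
\]
and let $g(\eta)$ be the excess of $\langle C,X^\eta\rangle$ over the optimum.
We show that there is an absolute constant $\kappa$ such that, with high probability,
\[
\tfrac12\exp(-\sigma\eta\log^{\kappa}n)\ \le\ g(\eta)\ \le\ en^2\exp(-\sigma\eta/\log^{\kappa}n)\qquad\text{for all }\eta>0\,.
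\]
The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.
Together they determine the exponential rate, up to polylogarithmic factors, throughout the approach to the critical density from below.

The lower bound has a stronger form before the exponential regime begins.
For $c=e$ and $1\le\eta\le n^{1/3}/\log^\kappa n$, the $\ell_1$ distance from $X^\eta$ to the optimal face is at least $n/(\eta^2\log^4n)$, and $g(\eta)>1$.
In particular, rounding $\langle C,X^\eta\rangle$ down does not recover the optimal value.
Section~\ref{sec:critical} records the consequences for the choice of $\eta$.

\subsection{Assumptions}
Let $G$ be the bipartite graph joining row $i$ to column $j$ when $C_{ij}=0$.
In all probabilistic statements, the edges of $G$ are independent with probability $p=c/n$, where $c\in[1,e]$ may depend on $n$, and $n$ is large.
We write $\tau:=e-c$, and we will often use that $1/n\le\sigma^3$.

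Implicit constants are absolute.
The notation $\tO(u)$ stands for a quantity bounded in absolute value by $u$ times a fixed power of $\log n$, and $\tilde\Theta$ for matching bounds up to such powers.
An event holds \emph{with high probability} if it fails with probability $o(1)$ uniformly in $c$, and \emph{with overwhelming probability} if it fails with probability $O(n^{-10})$.

\subsection{Quantities of interest}
Write $\nu(G)$ for the size of a maximum matching, so that~\eqref{eq:lp} has value $n-\nu(G)$.
Let $F$ be the optimal face and $\delta(\eta)$ the entrywise $\ell_1$ distance from $X^\eta$ to $F$.

\begin{definition}
The \emph{augmentation length} $\ell(G)$ is the least integer $\ell\ge1$ such that every non-maximum matching has an augmenting path containing at most $\ell$ rows.
\end{definition}

\begin{definition}
An edge is \emph{forced} if it lies in every maximum matching.
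For $K\ge2$, a \emph{$K$-chain} is a path $j_1i_1j_2i_2\cdots j_Ki_K$ in $G$, with columns $j_k$ and rows $i_k$, in which every edge $i_kj_k$ is forced.
\end{definition}

\begin{definition}
The set $D(G)=\Dr(G)\cup\Dc(G)$ consists of the rows and columns that are missed by some maximum matching.
\end{definition}

The graph in Weed's example is a single $n$-chain.
We recall that, given any maximum matching, $D(G)$ is the set of vertices reachable from an unmatched vertex by an alternating path of even length \citep{DM}.

\section{Upper bound}\label{sec:upper}
We start with a deterministic estimate. The optimality conditions for~\eqref{eq:pen} give
\begin{equation}\label{eq:foc}
\log X^\eta_{ij}=u_i+v_j-\eta C_{ij}
\end{equation}
for some vectors $u$ and $v$. Write $\KL(Z\|X):=\sum_{ij}Z_{ij}\log(Z_{ij}/X_{ij})$.

\begin{proposition}\label{prop:det}
For every $C\in\{0,1\}^{n\times n}$ and $\eta>0$, we have $g(\eta)\le\delta(\eta)\le4\ell(G)g(\eta)$.
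If $Z$ is a point of $F$ nearest to $X^\eta$ in $\ell_1$, then
\begin{equation}\label{eq:master}
\eta g(\eta)+\KL(Z\|X^\eta)\le\delta(\eta)\log\frac{en^2}{\delta(\eta)}\,.
\end{equation}
Consequently $\delta(\eta)\le en^2\exp(-\eta/(4\ell(G)))$.
\end{proposition}
\begin{proof}
Since $0\le C\le1$, we have $g\le\delta$.
The zero-cost entries of a suboptimal permutation form a non-maximum matching.
Augment it along a path with at most $\ell=\ell(G)$ rows, and pair the displaced row with the displaced column, if there are any.
This lowers the cost by at least $1$ and moves the permutation matrix by at most $2(\ell+1)\le4\ell$.
A permutation with excess cost $k$ is therefore within $4\ell k$ of $F$.
The Birkhoff--von Neumann theorem and convexity give $\delta\le4\ell g$.

By~\eqref{eq:foc}, $\langle Z-X^\eta,\log X^\eta\rangle=\eta g$, so the left side of~\eqref{eq:master} equals $H(X^\eta)-H(Z)$.
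On $[0,1]$, the function $\phi(t)=t\log(1/t)$ is nonnegative and subadditive, and $\phi'\ge-1$.
Hence $\phi(x)-\phi(z)\le\phi(|x-z|)+|x-z|$.
Summing over entries and applying Jensen's inequality proves~\eqref{eq:master}.
For the last claim, discard the divergence and use $g\ge\delta/(4\ell)$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $\kappa$ such that, for $1\le c\le e$, with high probability $4\ell(G)\le\sigma^{-1}\log^\kappa n$ and
\[
g(\eta)\le\delta(\eta)\le en^2\exp(-\sigma\eta/\log^\kappa n)\qquad\text{for all }\eta>0\,.
\]
\end{theorem}

The proof uses three lemmas about leaf removal, which we perform on one side of the graph at a time.
All lemmas are proved in Section~\ref{sec:lemmas}.
A \emph{round of column peeling} deletes every column that, at the start of the round, is the only remaining neighbor of some row.
\emph{Row peeling} is defined with the sides exchanged.

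\begin{lemma}\label{lem:descent}
Run column peeling, or row peeling, on any bipartite graph $G$ for at most $T$ rounds, the last of which may be incomplete. Let $G_1$ be the remaining graph.
Then no deleted vertex lies in $D(G)$, and $\ell(G)\le T+\ell(G_1)$.
\end{lemma}

Peeling is governed by the functions
\[
f(u):=c\exp(-ce^{-u})\,,\qquad h(u):=u-f(u)\,,\qquad 0\le u\le c\,.
\]
Let $w_c\in(1/2,1]$ solve $w_ce^{w_c}=c$. Then $h(w_c)=0$ and $w_c-\log c=O(\tau)$.
With $y=ce^{-u}$, we have
\[
h'(u)=\frac\tau e+\frac ce\,(1-ye^{1-y})\asymp\tau+(u-\log c)^2\asymp\tau+(u-w_c)^2\,.
\]
Averaging over an interval gives
\begin{equation}\label{eq:slope}
\frac{h(u)-h(u')}{u-u'}\asymp\tau+(u-w_c)^2+(u-u')^2\qquad(u\ne u')\,.
\end{equation}

Let $G^*$ be defined like $G$, but with a Poisson$(n)$ number of rows.

\begin{lemma}\label{lem:first}
Run column peeling on $G^*$ until it stops. Let $S$ be the set of surviving columns and $w:=p|S|$.
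\begin{enumerate}
\item[(a)] With overwhelming probability, $h(w)=\tO(n^{-1/2})$ and $w-w_c=\tO(n^{-1/6})$.
\item[(b)] With high probability, $\tau+(w-w_c)^2\ge\sigma/(2\log^2n)$, and there are $\tO(1/\sigma)$ rounds.
\item[(c)] No row has exactly one neighbor in $S$. Given the peeling, the numbers of rows whose neighborhood in $S$ equals $R$, for $R\subseteq S$ with $|R|\ge2$, are independent Poisson variables with means $np^{|R|}(1-p)^{|S|-|R|}$.
\end{enumerate}
\end{lemma}

Part (b) explains the exponent $1/3$.
At $c=e$, the function $h$ has a triple zero at $w_c$.
Noise of order $n^{-1/2}$ moves the stopping point by about $n^{-1/6}$, and there the slope of $h$ is about $n^{-1/3}$.
The next lemma shows that this small slope is enough for row peeling to remove almost everything that remains.

\begin{lemma}\label{lem:second}
Fix $S$ such that $w$ satisfies the estimates in (a) and (b), and let $G_1$ have the law described in (c).
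With high probability, $\tO(1/\sigma)$ rounds of row peeling reduce $G_1$ to a graph with $\tO(1/\sigma)$ edges.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A graph with $m\ge1$ edges has augmentation length at most $m$.
Lemmas~\ref{lem:first} and~\ref{lem:second}, with two applications of Lemma~\ref{lem:descent}, therefore give $\ell(G^*)=\tO(1/\sigma)$ with high probability.

The graph $G$ is $G^*$ conditioned to have $n$ rows, an event of probability $\Theta(n^{-1/2})$.
The number of isolated rows of $G^*$ is Poisson with mean $\Theta(n)$ and is independent of the other rows.
It takes any given value with probability $O(n^{-1/2})$. Hence
\begin{equation}\label{eq:transfer}
\PP(G\in\mathcal E)=O(\PP(G^*\in\mathcal E))
\end{equation}
for every graph property $\mathcal E$ that is unaffected by isolated rows.
The bound on $\ell$ thus holds for $G$, and Proposition~\ref{prop:det} finishes the proof.
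\end{proof}

\section{Lower bound}\label{sec:lower}
We first show that chains delay convergence in any graph that contains them.
The first assertion below is the argument of \citet[Theorem~2]{Weed}.
The second shows that the effects of disjoint chains add up.

\begin{proposition}\label{prop:chain}
If $G$ contains a $K$-chain, then $g(\eta)\ge(1+e^{\eta/K})^{-1}$ for all $\eta>0$.
If $G$ contains $N\ge1$ vertex-disjoint $K$-chains and $n\ge11$, then $\delta(\eta)\ge NK/(10\log n)$ for all $\eta\le K$.
\end{proposition}
\begin{proof}
Fix a chain, and set $x_k:=X^\eta_{i_kj_k}$ and $j_{K+1}:=j_1$.
Among the pairs $i_kj_k$ and $i_kj_{k+1}$, only $i_Kj_1$ can have nonzero cost. By~\eqref{eq:foc},
\[
\prod_{k=1}^K\frac{1-x_k}{x_k}\ge\prod_{k=1}^K\frac{X^\eta_{i_kj_{k+1}}}{X^\eta_{i_kj_k}}\ge e^{-\eta}\,.
\]
So $1-x_k\ge(1+e^{\eta/K})^{-1}$ for some $k$.
A permutation that omits a forced edge has excess cost at least $1$.
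Decomposing $X^\eta$ into permutations gives $g(\eta)\ge1-x_k$, which is the first claim.

Put $t_k:=\log\frac{1-x_k}{x_k}$. When $\eta\le K$, these numbers have average at least $-1$, so by convexity
\[
\sum_k\log\frac1{x_k}=\sum_k\log(1+e^{t_k})\ge K\log(1+e^{-1})\ge0.3K\,.
\]
For $Z\in F$, each row contributes a nonnegative amount to $\KL(Z\|X^\eta)$, and row $i_k$ contributes $\log(1/x_k)$.
Hence~\eqref{eq:master} yields $0.3NK\le\delta\log(en^2/\delta)$.
The logarithm is at most $3\log n$, because $\delta\ge g\ge1/4$.
\end{proof}

Whether an edge is forced depends on the whole graph.
The next lemma lets us test a candidate chain against the graph that remains when its vertices are removed.

\begin{lemma}\label{lem:split}
Let $P$ be a matching of $G$ with vertex set $V$. The following are equivalent:
\begin{enumerate}
\item[(i)] no edge of $G$ joins $V$ to $D(G-V)$;
\item[(ii)] $P$ extends to a maximum matching of $G$, and $V\cap D(G)=\emptyset$.
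\end{enumerate}
When they hold, $D(G)=D(G-V)$.
\end{lemma}

Call a row $i$ and a column $j$ \emph{linked} if neither lies in $D(G)$ and $\nu(G-i-j)=\nu(G)-1$.
Let $\Lambda(G)$ be the number of linked pairs.

\begin{lemma}\label{lem:cavity}
With probability at least $1-\log^{-3}n$, we have $p|D(G)|=2+\tO(\sigma)$.
Moreover, $p^2\,\EE\Lambda(G)=\tO(\sigma^2)$.
\end{lemma}

\begin{proposition}\label{prop:many}
There is an absolute constant $\kappa_0$ such that, if $2\le K\le2/(\sigma\log^{\kappa_0}n)$, then with probability $1-O(\log^{-2}n)$ the graph $G$ contains $\Omega(n/(K^3\log^2n))$ vertex-disjoint $K$-chains.
\end{proposition}
\begin{proof}
Set $\theta:=\log^{-3}n$. Taking $\kappa_0$ large makes every quantity $\tO(K\sigma)$ below at most $\theta$, and also gives $K^3p\le\theta$.
The hypothesis forces $\sigma=o(1)$.
Deleting $v\le2K$ fixed rows and $v$ fixed columns therefore leaves a random graph of the same kind, with the same $p$, with mean degree in $[1,e]$, and with $\sigma$ at most doubled.
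By Lemma~\ref{lem:cavity}, there is $\rho=\tO(\sigma)$ such that each such graph satisfies $\bigl|p|D|-2\bigr|\le\rho$ with probability at least $1-\theta$.
Let $\mathcal G$ be the event that $G$ satisfies this inequality.

Fix a graph $\Gamma$ with $m$ edges and a perfect matching, whose vertex set $V$ consists of $v\le2K$ rows and $v$ columns.
Let $\mathcal C(\Gamma)$ be the event that $\Gamma\subseteq G$ and no edge joins $V$ to $D(G-V)$.
On this event $D(G)=D(G-V)$. Conditioning on $G-V$, we obtain
\begin{align}
\PP(\mathcal C(\Gamma)\cap\mathcal G)
&=p^m\,\EE\Bigl[(1-p)^{v|D(G-V)|}\,;\ \bigl|p|D(G-V)|-2\bigr|\le\rho\Bigr]\nonumber\\
&=(1+O(\theta))\,p^me^{-2v}=(1+O(\theta))\,p^m(np)^{-2v}\,.\label{eq:weight}
\end{align}
The last equality uses $K\tau\le\theta$.

\emph{First moment.}
Let $\Gamma$ be a path $j_1i_1\cdots j_Ki_K$, with perfect matching $P$.
Suppose that $\mathcal C(\Gamma)$ holds but $\Gamma$ is not a chain.
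Extend $P$ to a maximum matching $M$, and take another maximum matching that omits an edge of $P$.
In their symmetric difference, this edge cannot lie on a path, since one of its endpoints would then be in $D(G)$.
It therefore lies on an $M$-alternating cycle.

If the cycle stays in $V$, then $V$ spans an edge outside $\Gamma$.
Otherwise, consider a maximal segment of the cycle outside $V$.
It begins and ends with edges of $M$, so its endpoints are a row and a column.
Both are adjacent to $V$, so neither is in $D(G-V)$.
Switching along the segment shows that they are linked in $G-V$.

Given $G-V$ and $\mathcal C(\Gamma)$, these two possibilities have total probability at most $K^2p+K^2p^2\Lambda(G-V)$.
By Lemma~\ref{lem:cavity},
\[
\PP(\mathcal C(\Gamma)\cap\mathcal G\cap\{\Gamma\text{ is not a chain}\})=p^{2K-1}e^{-2K}\,\tO(K^2\sigma^2)\,.
\]
Conversely, every chain $\Gamma$ satisfies $\mathcal C(\Gamma)$, by Lemma~\ref{lem:split}.
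Let $N_1$ be the number of $K$-chains, multiplied by the indicator of $\mathcal G$.
There are $(1+O(K^2/n))n^{2K}$ candidate paths, so~\eqref{eq:weight} gives $\EE N_1=(1+O(\theta))/p$.

\emph{Second moment.}
The union $\Gamma$ of two chains has a perfect matching consisting of forced edges, so $\mathcal C(\Gamma)$ holds for it as well.
By~\eqref{eq:weight}, disjoint pairs contribute at most $(1+O(\theta))/p^2$ to $\EE N_1^2$.

Let $N_2$ count the ordered pairs of intersecting $K$-chains, equal pairs included, again multiplied by the indicator of $\mathcal G$.
Two chains that share a vertex share its forced edge.
Contracting the edges $i_kj_k$ turns them into directed paths on $K$ vertices, whose intersection consists of $s\ge1$ disjoint directed subpaths.
Each subpath is specified by its length and its two starting positions, so there are at most $K^{3s}$ patterns.
If the union of the chains has $v$ rows, then it has $2v-2+s$ edges and at most $n^{2v}$ placements. Thus
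\[
\EE N_2\le2\sum_{s\ge1}K^{3s}p^{s-2}=O(K^3/p)=O(\theta/p^2)\,.
\]
By the inequalities of Chebyshev and Markov, $N_1\ge1/(2p)$ and $N_2\le nK^3\log^2n$ with probability $1-O(\log^{-2}n)$.
Tur\'an's theorem, applied to the intersection graph of the chains, gives at least $N_1^2/N_2$ disjoint ones.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $\kappa$ such that, for $1\le c\le e$, the following hold with high probability.
For all $\eta>0$,
\[
g(\eta)\ge\tfrac12\exp(-\sigma\eta\log^\kappa n)\,.
\]
For all $\eta$ with $1\le\eta\le1/(\sigma\log^\kappa n)$,
\[
\delta(\eta)\ge\frac{n}{\eta^2\log^4n}\qquad\text{and}\qquad g(\eta)\ge\frac{\sigma n}{\eta^2\log^\kappa n}>1\,.
\]
\end{theorem}
\begin{proof}
We take $\kappa\ge\kappa_0$. Suppose first that $\sigma\log^{\kappa_0}n>1$, so that the second claim is vacuous.
A routine second moment computation shows that, with high probability, some component of $G$ is a path on four vertices.
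This is a $2$-chain, and Proposition~\ref{prop:chain} gives the first claim.

Otherwise, Proposition~\ref{prop:many} holds with high probability for all the $O(\log n)$ powers of two in its range at once.
The largest of these is at least $1/(\sigma\log^{\kappa_0}n)$, which gives the first claim.
For $\eta$ in the stated range, take the power of two $K\in(\eta,2\eta]$.
Proposition~\ref{prop:chain} gives $\delta(\eta)=\Omega(n/(\eta^2\log^3n))$.
The bound on $g$ follows from $g\ge\delta/(4\ell(G))$ and Theorem~\ref{thm:upper}, after increasing $\kappa$.
This bound is at least $n\sigma^3\log^\kappa n>1$.
\end{proof}

\section{Entropic penalization near the critical density}\label{sec:critical}
Let $\eta(\ep):=\inf\{\eta>0:g(\eta)\le\ep\}$ be the parameter needed for accuracy $\ep$.

\begin{corollary}\label{cor:threshold}
For $1\le c\le e$, with high probability,
\[
\eta(\ep)=\tilde\Theta\Bigl(\min\Bigl\{\frac1{e-c},\,n^{1/3}\Bigr\}\log\frac1\ep\Bigr)\qquad\text{for all }0<\ep\le\tfrac14\,,
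\]
and $\ell(G)=\tilde\Theta(\min\{(e-c)^{-1},n^{1/3}\})$.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
\frac{\log(1/(2\ep))}{\sigma\log^\kappa n}\le\eta(\ep)\le\frac{\log^\kappa n}{\sigma}\log\frac{en^2}{\ep}\,.
\]
The upper bound on $\ell(G)$ is part of Theorem~\ref{thm:upper}.
Comparing Proposition~\ref{prop:det} with Theorem~\ref{thm:lower} as $\eta\to\infty$ shows that $4\ell(G)\ge1/(\sigma\log^\kappa n)$.
\end{proof}

Fix $\ep\le1/4$. For fixed $c\in[1,e)$, a polylogarithmic parameter suffices.
For $c=e-n^{-\gamma}$ with $\gamma>0$, the parameter needed is $n^{\min\{\gamma,1/3\}+o(1)}$.
When $c$ is a sufficiently large constant, \citet{BMST} proved that $\ell(G)=O(\log n)$ with high probability, and Proposition~\ref{prop:det} again gives a polylogarithmic parameter.
The dependence on the density of zeros is thus not monotone.
The corollary also measures how far their bound is from holding at $c=e$, where $\ell(G)=n^{1/3+o(1)}$.

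\section{Conclusions}
The obstruction in Weed's example does not need to be planted.
At the critical density, independent costs produce chains of length $n^{1/3-o(1)}$, and Theorem~\ref{thm:upper} shows that no other structure slows the exponential rate by more than a polylogarithmic factor.
Independence of the costs therefore does not by itself allow a polylogarithmic $\eta$ to achieve constant additive accuracy.

We have not optimized the logarithms, and we do not claim that the power laws in Theorem~\ref{thm:lower} are tight for small $\eta$.
Our analysis also leaves out the densities between $e$ and the constant of \citet{BMST}, where leaf removal leaves a core of linear size.

\section{Proofs of Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Consider column peeling, and let $J$ be the set of deleted columns.
For $j\in J$, choose a row $\pi(j)$ that caused its deletion.
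These rows are distinct and are isolated in $G_1$.
Every neighbor of $\pi(j)$ other than $j$ was deleted in an earlier round.

Let $M$ be a matching, and let $j\in J$ be a column not matched to $\pi(j)$.
Walk from $j$ to $\pi(j)$. If $\pi(j)$ is matched, continue to its mate $j'$, then to $\pi(j')$, and so on.
The rounds strictly decrease, so this alternating path ends at an unmatched row after at most $T$ rows.
If $j$ is unmatched, the path is augmenting. In particular, $J\cap D(G)=\emptyset$.

It remains to treat a non-maximum matching $M$ that covers $J$.
We have $|M|=|J|+|M\cap G_1|$ and $\nu(G)\le|J|+\nu(G_1)$.
So $M\cap G_1$ has an augmenting path in $G_1$ with at most $\ell(G_1)$ rows.
Its column endpoint is unmatched in $M$.
If its row endpoint is matched to some $j\in J$, append that edge and the walk from $j$.
The result is an $M$-augmenting path with at most $T+\ell(G_1)$ rows.
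\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
We use a Poisson exploration as in \citet{DN}, with independent activation times as in \citet{JLTV}.
The numbers of rows of $G^*$ with each possible neighborhood are independent Poisson variables.
Delete columns one at a time, round by round.
After $t$ deletions, reveal the rows with exactly one undeleted neighbor, and \emph{mark} that neighbor.
Rows with two or more neighbors in $S$ are never examined, which proves (c).

For each undeleted column, the number of newly revealed rows that mark it is Poisson.
Its mean is $np(1-p)^{n-1}$ at time $0$ and $np^2(1-p)^{n-1-t}$ at time $t\ge1$.
These counts are independent of one another and of the past, so we may draw them in advance for all columns and all $t<n$.
The first marking times of the columns are then i.i.d.
The number $U(t)$ of columns unmarked at time $t$ has mean
\[
u(t):=n\exp\bigl(-np(1-p)^{n-1-t}\bigr)\,.
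\]
With $w(t):=p(n-t)$, we have $u(t)=f(w(t))/p+O(1)$ and $-u'(t)=(1+O(1/n))f'(w(t))$.
Put $\xi:=U-u$. Peeling stops at the first zero of
\begin{equation}\label{eq:queue}
Q(t):=n-t-U(t)=h(w(t))/p-\xi(t)+O(1)\,.
\end{equation}
Until then, $Q(t)$ is the number of marked, undeleted columns.

By Bernstein's inequality, with overwhelming probability,
\[
|\xi(t)|\le\sqrt n\log n\quad\text{and}\quad\xi(t)-\xi(t')=\tO\bigl(\sqrt{|t-t'|}\bigr)\qquad\text{for all }t,t'\,.
\]
On this event $Q(n-1)<0$. Since $Q(0)\ge0$ and $Q$ decreases by at most one per step, $Q$ has a zero.
Now~\eqref{eq:queue} gives $h(w)=\tO(n^{-1/2})$, and~\eqref{eq:slope} gives the rest of (a).

If $\tau\le n^{-1/3}$, let $W$ be the interval of times with $|w(t)-w_c|\le n^{-1/6}/\log n$. Otherwise let $W$ be empty.
Outside $W$,
\begin{equation}\label{eq:outside}
\tau+(w(t)-w_c)^2\ge\sigma/(2\log^2n)\,.
\end{equation}
If $W$ is nonempty, fix $t^\circ\in W$.
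By~\eqref{eq:slope}, \eqref{eq:queue} and the increment bound, $Q(t)=-\xi(t^\circ)+O(\sqrt n/\log n)$ throughout $W$.
The variable $\xi(t^\circ)$ is a centered binomial with variance $\Theta(n)$, so $|\xi(t^\circ)|\ge\sqrt{n/\log n}$ with high probability.
In that case $|Q|\ge\sqrt n/\log n$ on $W$.
Peeling then stops outside $W$, which proves the first part of (b).

A round that begins at time $t$ deletes $Q(t)$ columns.
When $W$ is nonempty, it has length $O(n^{5/6})$, so $\tO(n^{1/3})=\tO(1/\sigma)$ rounds begin in it.
Consider a round that begins at $t\notin W$, with $|\xi(t)|\le\sqrt n\log n$, and ends at $t'=t+Q(t)$.
The next round has size $U(t)-U(t')$. Given the history up to time $t$, its mean is
\[
\frac{U(t)}{u(t)}\bigl(u(t)-u(t')\bigr)\le\bigl(1-\Omega(\sigma/\log^2n)\bigr)Q(t)\,,
\]
by~\eqref{eq:slope} and~\eqref{eq:outside}.
Iterate this bound, apply Markov's inequality, and take a union bound over the first round.
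With overwhelming probability, there is no run of $\sigma^{-1}\log^4n$ consecutive nonempty rounds of this kind.
The rounds that begin outside $W$ form at most two runs, which completes (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
We use the label construction of \citet{JL} to obtain coarse estimates, and then improve one of them by a martingale argument.
As in \citet{BC}, the improvement is possible because steps that meet only vertices of degree two create very little noise.

\emph{Step 1: the process.}
Let $\lambda:=c(1-e^{-w})$. With high probability, all degrees in $G_1$ are at most $\log n$, and for every $d\ge2$ the numbers of rows and of columns of degree $d$ are, respectively,
\[
ne^{-w}w^d/d!+\tO(\sqrt n)\qquad\text{and}\qquad|S|e^{-\lambda}\lambda^d/d!+\tO(\sqrt n)\,.
\]
Indeed, each count has variance $O(n)$; for columns, this is because two given columns share a row with probability $O(1/n)$.
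Condition on such degrees. Then $G_1$ is a uniform pairing of row half-edges with column half-edges, conditioned to be simple.
The degrees are at most $\log n$ and their squares sum to $O(n)$, so the pairing is simple with probability bounded below \citep{Jan}.
It therefore suffices to treat the unconditioned pairing.

Give the half-edges independent uniform labels, in $[0,w]$ for rows and in $[0,\lambda]$ for columns.
A \emph{leaf} is a column with exactly one unpaired half-edge.
At each step, take the oldest leaf and pair it with the unpaired row half-edge of largest label.
If that row has degree $d$, pair its other half-edges with the $d-1$ unpaired column half-edges of largest labels, and delete the row.
This performs row peeling, round by round.

Let $z_t$ and $m_t$ be the last labels selected as maxima on the two sides after $t$ steps, with $z_0=w$ and $m_0=\lambda$.
Given the past, the unpaired labels are independent and uniform below these thresholds, so the pairing is uniform.
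The remaining rows are those with all labels below $z_t$.
For $d\ge2$, a column has $d$ unpaired half-edges exactly when it has $d$ labels below $m_t$.

Let $A_t$ be the number of unpaired half-edges on either side.
Among those on the column side, let $q_t$ be the fraction at leaves, and $b_t$ the fraction at columns of current degree at least three.
Let $a_t:=A_t^{-1}\sum d(d-2)$, where the sum is over the degrees of the remaining rows.
We compare these quantities with the values at $z=z_t$ of
\begin{gather*}
\mu:=ce^{-w}(e^z-1)\,,\qquad\bar A:=z\mu/p\asymp nz^2\,,\qquad\bar q:=1-w(1-e^{-\mu})/z\,,\\
\bar a:=z\mu'/\mu-1=O(z)\,,\qquad\bar b:=1-\bar q-w\mu e^{-\mu}/z=O(z)\,.
\end{gather*}
They satisfy
\begin{equation}\label{eq:ode}
\psi:=(1+\bar a)\bar b-\bar a(1-\bar q)=1-\bar q-w\mu'e^{-\mu}=z\bar q'\,,\qquad\psi=O(z)\,.
\end{equation}
Since $e^{-\mu}=f(w-z)/f(w)$ and $h(w)=\tO(n^{-1/2})$, we also have
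\[
\bar q(z)=\frac{h(w)-h(w-z)}{z}+\tO(n^{-1/2})\,.
\]
By~\eqref{eq:slope} and the assumptions on $w$, there is $q_*\asymp\sigma/\log^2n$ such that
\begin{equation}\label{eq:qbar}
2q_*\le\bar q(z)\le\tO(\sigma+z^2)\qquad(0<z\le w)\,.
\end{equation}

Let $L$ be a large power of $\log n$, and define $z_*$ by $nz_*^2=L/\sigma$.
Until $L$ is fixed at the end of the proof, the powers hidden in $\tO$ do not depend on it.
We consider only times that the process reaches with $z_t\ge z_*$. At these times,
\begin{equation}\label{eq:errors}
\alpha_t:=\frac1{z_t\sqrt n}\le\sqrt{\frac\sigma L}\,,\qquad\beta_t:=\frac1{\sqrt{nz_t}}+\alpha_t^2\le2\sigma L^{-1/4}\,,
\end{equation}
where we used $n\sigma^3\ge1$.

\emph{Step 2: coarse estimates.}
The estimates in this step hold at all such times with high probability.
They follow from Bernstein's inequality and a union bound over a grid of label values of mesh $1/n$, each cell of which contains $\tO(1)$ labels.

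For $z\ge z_*$, the number of rows of degree $d$ with all labels below $z$ is $ne^{-w}z^d/d!$, up to an error of $\tO(z\sqrt n)$ for $d=2$ and $\tO(\sqrt{nz^3}+1)$ for $d\ge3$.
For $m=\Omega(z_*)$, the number of columns with exactly $d$ labels below $m$ is $|S|e^{-m}m^d/d!$, with the same errors in terms of $m$.
The row counts give $A_t=\bar A(z_t)(1+\tO(\alpha_t))$.

The values $z_1,z_2,\dots$ are the maximal labels of the rows, in decreasing order.
These maxima are independent, with total density $\bar A(z)/z+\tO(z\sqrt n)$.
Hence, for a fixed function $\varphi(z)=O(z^k)$ with $k\in\{0,1\}$,
\begin{equation}\label{eq:sums}
\sum_{i<t}\frac{\varphi(z_i)}{A_i}=\int_{z_t}^w\frac{\varphi(z)}z\,dz+\tO(z_t^k\alpha_t)\,.
\end{equation}
To check this, first replace $A_i$ by $\bar A(z_i)$. The cost is within the stated error, because the $A_i$ are distinct integers and so $\sum_i1/A_i=O(\log n)$.
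The resulting sum over maxima above $z$ has terms of size $O(z^{k-2}/n)$ and variance $\tO(z^{2k-2}/n)$, and its mean is within $\tO(n^{-1/2})$ of the integral.

Selecting the largest of $k$ column labels lowers the logarithm of the threshold by $E_k/k$, where the $E_k$ are standard exponential variables, independent of one another and of the row labels.
In step $i+1$, the index $k$ runs over $A_{i+1}<k<A_i$. By~\eqref{eq:sums} with $\varphi=1$,
\[
\log\frac\lambda{m_t}=\log\frac{A_0}{A_t}-\sum_{i<t}\frac1{A_i}+\tO(\alpha_t)=\log\frac{\lambda}{\mu(z_t)}+\tO(\alpha_t)\,.
\]
Thus $m_t=\mu(z_t)+\tO(n^{-1/2})$. Substituting in the counts above yields
\begin{equation}\label{eq:coarse}
\begin{aligned}
A_t&=\bar A(z_t)(1+\tO(\alpha_t))\,,&q_t&=\bar q(z_t)+\tO(\alpha_t)\,,\\
a_t&=\bar a(z_t)+\tO(\beta_t)\,,&b_t&=\bar b(z_t)+\tO(\beta_t)\,.
\end{aligned}
\end{equation}

\emph{Step 3: the leaves do not run out.}
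Stop the process at the first time that $z_t<z_*$, or~\eqref{eq:coarse} fails, or $|q_t-\bar q(z_t)|>q_*$.
Before this time, $q_t\ge q_*$ by~\eqref{eq:qbar}, so a leaf is available.

Consider one step. The degree $d$ of the deleted row is size-biased, so it has conditional mean $2+a_t$.
Let $Y$ be the decrease in the number of unpaired half-edges at columns of degree at least two. Then
\[
q_{t+1}-q_t=\frac{Y-(1-q_t)d}{A_t-d}\,.
\]
Each of the $d-1$ random column half-edges contributes $0$, $2$ or $1$ to $Y$, according as its column has degree one, two, or at least three.
The only exception occurs when two of them share a column, which has probability $\tO(1/A_t)$.
So $Y$ has conditional mean $(1+a_t)(2-2q_t-b_t)+\tO(1/A_t)$.
Writing $\EE_t$ for expectation given the past, we get
\[
A_t\,\EE_t(q_{t+1}-q_t)=a_t(1-q_t)-(1+a_t)b_t+\tO(1/A_t)=-\psi(z_t)+\tO(\beta_t)\,.
\]
In the last equality, the coarse error in $q_t$ is multiplied by $\bar a=O(z_t)$, and $z_t\alpha_t=O(\beta_t)$.
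By \eqref{eq:ode}, \eqref{eq:errors} and~\eqref{eq:sums}, the drifts before time $t$ sum to
\[
\bar q(z_t)-\bar q(w)+\tO(\sigma L^{-1/4})\,.
\]

The numerator $Y-(1-q_t)d$ is always $O(\log n)$.
It equals $2q_t$ when $d=2$ and the random column has degree two.
This fails with probability $O(a_t+b_t+q_t)$, which is $\tO(z_t+\sigma)$ before the stopping time.
Since $z_t\asymp\sqrt{A_t/n}$, the conditional variances sum to at most
\[
\tO\Bigl(\sum_t\frac{z_t+\sigma}{A_t^2}\Bigr)=\tO\Bigl(\frac1{nz_*}+\frac\sigma{nz_*^2}\Bigr)=\tO(\sigma^2L^{-1/2})\,.
\]
Also $q_0=\bar q(w)+\tO(n^{-1/2})$. By Doob's inequality, with high probability,
\[
q_t-\bar q(z_t)=\tO(\sigma L^{-1/4})
\]
for all $t$ with $z_t\ge z_*$, up to and including the stopping time.
Fix $L$ so that this error is less than $q_*$.

With high probability, then, the process stops only because $z_t<z_*$.
At that time $O(nz_*^2)=\tO(1/\sigma)$ edges remain.
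A complete round removes the edges of all leaves present at its start, and these form at least a $q_*$ fraction of the remaining edges.
The number of rounds is therefore $O(q_*^{-1}\log n)=\tO(1/\sigma)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $M$ be the union of $P$ and a maximum matching of $G-V$.
An $M$-alternating path from an unmatched vertex can first enter $V$ only by an edge outside $M$, and hence only from a vertex of $D(G-V)$.
Under (i), all such paths stay in $G-V$.
So $M$ is maximum and $D(G)=D(G-V)$, which gives (ii).

Under (ii), $M$ is again maximum.
An edge from $D(G-V)$ to a vertex of $V$ would extend an even alternating path to the mate of that vertex in $P$.
The mate would then lie in $D(G)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cavity}]
Let $G'$ be $G$ without its last row $r$.
Put $x:=p|\Dc(G)|$ and $y:=p|\Dr(G)|$, and define $x'$ and $y'$ from $G'$ in the same way.
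All four variables lie in $[0,e]$.

\emph{Adding a row.}
The row $r$ increases $\nu$ exactly when it has a neighbor in $\Dc(G')$. Hence
\begin{equation}\label{eq:cav}
\PP(r\in\Dr(G)\mid G')=(1-p)^{|\Dc(G')|}=e^{-x'}+O(1/n)\,.
\end{equation}
We also have
\begin{equation}\label{eq:mono}
\Dr(G')\subseteq\Dr(G)\qquad\text{and}\qquad\Dc(G)\subseteq\Dc(G')\,.
\end{equation}
For the first inclusion, a maximum matching of $G'$ becomes maximum in $G$ after at most one augmentation, and the only row this newly covers is $r$.
For the second, let $M$ be a maximum matching of $G$. There is nothing to check if $M$ misses $r$.
If $\nu(G)>\nu(G')$, delete the edge of $M$ at $r$.
Otherwise, switch $M$ along the even path from $r$ in its symmetric difference with a maximum matching of $G'$.
In both cases we obtain a maximum matching of $G'$ that covers no new column.

\emph{A first bound.}
By Lemmas~\ref{lem:descent} and~\ref{lem:first}(a), \eqref{eq:transfer} and symmetry, with overwhelming probability
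\begin{equation}\label{eq:apriori}
x,\ y,\ x'\le1+\tO(n^{-1/6})\,.
\end{equation}
The bound extends to $x'$ because its law is that of $x$ given that $r$ is isolated, an event of probability bounded below.
By~\eqref{eq:cav} and the exchangeability of the rows, $\EE y=c\,\EE e^{-x'}+O(1/n)\ge1-\tO(\sqrt\sigma)$.
Combining this with~\eqref{eq:apriori} and symmetry gives
\[
\EE|x-1|=\EE|y-1|=\tO(\sqrt\sigma)\,.
\]

\emph{Stability.}
Let $I$ be the number of isolated rows of $G$. With overwhelming probability, $I/\EE I=1+\tO(n^{-1/2})$.
If a statistic $\Phi$ is unaffected by permuting rows or deleting isolated rows, then
\begin{equation}\label{eq:sizebias}
\EE\Phi(G')=\EE[\Phi(G)\mid r\text{ is isolated}]=\EE[\Phi(G)\,I/\EE I]\,.
\end{equation}
So $\EE\Phi(G')-\EE\Phi(G)=\EE[(\Phi(G)-\Phi_0)(I/\EE I-1)]$ for any constant $\Phi_0$.
Apply this to $p|\Dc|$ with $\Phi_0=1$, and to $p$ times the number of rows outside $\Dr$ with $\Phi_0=c-1$.
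The latter statistic equals $c-y$ on $G$ and $c-p-y'$ on $G'$.
By~\eqref{eq:mono}, both $x'-x$ and $y-y'$ are nonnegative. Therefore
\begin{equation}\label{eq:stable}
\EE|x-x'|+\EE|y-y'|=\tO\bigl(\sqrt{\sigma/n}\bigr)=\tO(\sigma^2)\,.
\end{equation}

\emph{The size of $D(G)$.}
Set $\zeta:=y-ce^{-x}$ and $\zeta':=y'-ce^{-x'}$, and let $\chi$ be the indicator that $r\in\Dr(G)$.
Using exchangeability, \eqref{eq:stable} and~\eqref{eq:cav} in turn, we find
\[
\EE\zeta^2=c\,\EE[(\chi-e^{-x})\zeta]=c\,\EE[(\chi-e^{-x'})\zeta']+\tO(\sigma^2)=\tO(\sigma^2)\,.
\]
The same bound holds for $x-ce^{-y}$.
Hence, with probability at least $1-\log^{-3}n$, both differences are $\tO(\sigma)$ and~\eqref{eq:apriori} holds.
On this event $x\ge ce^{-y}-\tO(\sigma)\ge1-\tO(\sqrt\sigma)$, so $x-1=\tO(\sqrt\sigma)$. It follows that
\[
p|D(G)|=x+y=x+e^{1-x}+\tO(\sigma)=2+O\bigl((x-1)^2\bigr)+\tO(\sigma)=2+\tO(\sigma)\,.
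\]

\emph{Linked pairs.}
Suppose that $i$ and $j$ are linked in $G'$, and that $j$ is the only neighbor of $r$.
Then $\nu(G)=\nu(G')$.
Adding $rj$ to a maximum matching of $G'-i-j$ shows that $i\in\Dr(G)\setminus\Dr(G')$. Summing over $j$ gives
\[
\EE(y-y')\ge p^2(1-p)^{n-1}\,\EE\Lambda(G')\,.
\]
By~\eqref{eq:stable}, $p^2\,\EE\Lambda(G')=\tO(\sigma^2)$.
Finally, \eqref{eq:sizebias} and $0\le\Lambda\le n^2$ give $\EE\Lambda(G)\le2\,\EE\Lambda(G')+O(n^{-8})$.
\end{proof}

\end{document}
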